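# Tropical Principal Component Analysis and its Approximation in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second order tropical principal component analysis of a data set is the tropical triangle minimizing the sum of the tropical distances to the data points. So far it has been computed by mixed integer programming, or estimated by heuristics without a guarantee. We give a deterministic algorithm that comes within an absolute constant factor of the optimum, in time polynomial in both the number of points and the dimension. We also show that, unless P = NP, the factor cannot be made arbitrarily close to one, even for samples of equidistant phylogenetic trees. The problem is therefore APX-complete.

## 1 Introduction

Principal component analysis (PCA) owes much of its usefulness to the fact that it can be computed: one singular value decomposition gives the plane that best fits a data set. Yoshida, Zhang and Zhang [YZZ] introduced a tropical version for data such as phylogenetic trees, in which the plane is replaced by a tropical polytope with a prescribed number of vertices. Their applications use the tropical triangle, which can be drawn in the plane. They wrote the search for the best triangle as a mixed integer program, which they could solve for very small samples. For larger samples they searched among the triangles spanned by data points. Page, Yoshida and Zhang [PYZ] later used a Markov chain instead. Neither search comes with a bound on its error.

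In this paper we show that a triangle whose total distance to the data is at most a constant times the optimum can be found in polynomial time. The constant is independent of the sample size and of the dimension, and we make no assumption on the data. We also show that there is no polynomial-time approximation scheme unless P = NP.

The closest earlier results concern exact fits. The data lie in a tropical triangle precisely when the data matrix has Barvinok rank at most three [DSS], and Shitov [S1] recognized such matrices in polynomial time. This is the case of our theorem in which the optimum is zero. Shitov [S2] also proved that recognition is NP-complete for every fixed rank at least seven, which rules out any approximation factor for polytopes with that many vertices. Heuristics for approximate tropical factorization appear in [H, KM]. A best-fit point is found by linear programming [LY], and fitting a tropical hyperplane under the maximum distance is equivalent to solving mean payoff games [AGQS]. In a related metric setting, Bădoiu [B] approximated the least maximum error of an embedding into the $\ell_1$ plane. We know of no earlier approximation guarantee for tropical segments or triangles.

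In Section 2 we fix notation and state the problem. In Section 3 we solve two auxiliary fitting problems. In the first, the tropical coefficients of the data points are given and only the vertices are unknown. The second concerns a function of one variable.

We prove the main theorem in Section 4. After a normalization, only one coefficient of each data point remains unknown. We show that these coefficients are governed by six functions of one variable, and that any six well-fitting functions can be realized by deforming an optimal triangle. Section 5 contains the hardness result.

## 2 Tropical basics

We use the max-plus convention and refer to [MS] for background. Maxima and inequalities of vectors are taken coordinatewise, and a scalar also stands for a constant vector. We write $a^+=\max(a,0)$ and $\operatorname{osc}x=\max_jx_j-\min_jx_j$. The tropical distance on $\mathbb R^e/\mathbb R\mathbf 1$ is $d_{\rm tr}(x,y)=\operatorname{osc}(x-y)$.

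A $3\times e$ matrix $V$ with rows $V_1,V_2,V_3$ defines the *tropical triangle* $\operatorname{tconv}(V)$, which consists of the points
$$u\odot V=\max(u_1+V_1,\;u_2+V_2,\;u_3+V_3).$$
A closest point to $x$ is obtained by taking $u_k=\min_j(x_j-V_{kj})$; see [MS, (5.2.3)] and [YZZ, §2]. If $r$ is the distance from $x$ to the triangle, this *projection* satisfies
$$x-r\le u\odot V\le x. \tag{1}$$
Suppose that each $V_k$ is scaled to have largest coordinate $0$. Then the triangle contains the origin if and only if $\max(V_1,V_2,V_3)=0$.

**Problem 2.1** ([YZZ, §4]). Given $x_1,\dots,x_n\in\mathbb Q^e$, find $V$ minimizing the *cost* $\sum_i d_{\rm tr}(x_i,\operatorname{tconv}(V))$.

We denote the minimum by $\mathrm{OPT}$. Triangles spanned by data points do not approximate it within any factor.

**Example 2.2.** The four points $(0,i,-i)$ with $0\le i\le3$ lie in the triangle with vertices $(0,-6,-6)$, $(-6,0,-6)$, $(-6,-6,0)$, so $\mathrm{OPT}=0$. If we project one of them onto the hull of the others, all coefficients are negative, and so is the first coordinate of the projection. Hence every triangle spanned by data points has positive cost.

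An equidistant phylogenetic tree is recorded by the vector of distances between its leaves. The vectors that arise are the *ultrametrics*, in which the largest of the three distances among any three leaves is attained twice.

## 3 Two auxiliary fitting problems

In both problems the constraints have weights in $(0,\infty]$, and we wish to violate as little weight as possible.

### 3.1 Fitting vertices to given coefficients

**Definition 3.1.** A *test* is a tuple $(z,u,T,\sigma)$ with $z\in\mathbb Q^e$, $u\in(\mathbb Q\cup\{-\infty\})^3$, $T\subseteq[e]$ and $\sigma\ge0$. A matrix $V$ *passes* it if $u\odot V\le z+\sigma$ in all coordinates and $u\odot V\ge z-\sigma$ in the coordinates in $T$. The *origin test* is $(0,(0,0,0),[e],0)$, with infinite weight.

**Lemma 3.2.** *Consider a family of tests containing the origin test, and suppose that some matrix fails tests of total weight $w<\infty$. In polynomial time one can find a matrix failing weight at most $4w$.*

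*Proof.* We use the local ratio method [BE]. The largest matrix satisfying the upper bounds has entries $V_{kj}=\min(z_j+\sigma-u_k)$, where the minimum runs over the current tests. If it passes all of them, return it.

Otherwise it violates the lower bound of some test in some coordinate $j$. No matrix passes this test together with three tests attaining the minima for $V_{1j},V_{2j},V_{3j}$. Subtract the least remaining weight among these at most four tests from each of them. Delete the tests whose weight becomes zero, and repeat.

Each round involves a test failed by the matrix in the hypothesis. The amounts subtracted in the rounds therefore sum to at most $w$, and the deleted tests have original weight at most $4w$. ∎

### 3.2 Fitting a function on a line

Fix nonnegative integers $\ell_1,\dots,\ell_N$. A function $F:\{0,\dots,N\}\to\mathbb Z$ is *admissible* if $F(0)=0$ and its increment on each *step* $[h-1,h]$ lies in $[-\ell_h,0]$. A *request* consists of an interval $J\subseteq\{0,\dots,N\}$, a function $f:J\to\mathbb Z$, and a *tolerance* $\delta\in\{1,2,4,\dots,\Delta\}$.

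**Lemma 3.3.** *Suppose that an admissible $F$ satisfies $\operatorname{osc}_J(F-f)\le\delta$ for all requests outside a set of weight $w<\infty$. In time polynomial in the input size and in $\Delta$, one can find an admissible $G$ satisfying $\operatorname{osc}_J(G-f)\le22\delta$ for all requests outside a set of weight at most $2w$.*

*Proof.* We ignore requests on a single point. A *template* is an integer function $g$ on an interval $[a,b]$ for which some step $[c,c+1]\subseteq[a,b]$ has two properties:

- Each of $[a,c]$ and $[c+1,b]$ is a single point, or lies in a request whose function differs there from $g$ by a constant.
- The increment of $g$ on this step is within $3\Delta$ of zero, or of the increment there of some request.

Up to additive constants there are polynomially many templates. Restrictions of templates are templates.

A *certificate* consists of an admissible $G$ and a binary tree that recursively splits $[0,N]$ into steps. Each node $\nu$ has an interval $I_\nu$ and a *precision* $\varepsilon_\nu\in\{0,1,2,4,\dots,\Delta,\infty\}$. Precisions do not increase down the tree, and they vanish at the leaves. A node of finite precision also has a template $g_\nu$ on $I_\nu$, subject to two conditions:

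1. $|G-g_\nu|\le\varepsilon_\nu$ at the endpoints of $I_\nu$.
2. For a child $\nu'$ we have $|g_{\nu'}-g_\nu|\le2\varepsilon_\nu$ on $I_{\nu'}$, and $g_{\nu'}=g_\nu$ there if $\varepsilon_{\nu'}=\varepsilon_\nu$.

Summing a geometric series along the path to a leaf gives $|G-g_\nu|\le4\varepsilon_\nu$ on all of $I_\nu$.

Let $\operatorname{next}(\nu)$ be the right sibling of the lowest ancestor of $\nu$ that has one, if there is such an ancestor. Here $\nu$ counts as its own ancestor. Define $\operatorname{prev}(\nu)$ symmetrically.

Given a request $(J,f,\delta)$, let $\nu$ be the highest node of precision at most $\delta$ containing the first step of $J$. We *charge* the weight of the request at $\nu$ if
$$\operatorname{osc}_{J\cap I_\nu}(g_\nu-f)>3\delta\qquad\text{or}\qquad I_{\operatorname{next}(\nu)}\subseteq J.$$
We do the same at the node $\nu'$ defined by the last step of $J$, using $\operatorname{prev}(\nu')$.

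If the request is not charged, then $I_\nu$ and $I_{\nu'}$ are equal or adjacent, since otherwise $\operatorname{next}(\nu)$ or $\operatorname{prev}(\nu')$ would lie between them. Hence $\operatorname{osc}_J(G-f)\le2(8\delta+3\delta)=22\delta$.

A certificate of least total charge can be found by dynamic programming. The state of a node records:

- its interval $[a,b]$ and the intervals of $\operatorname{next}(\nu)$ and $\operatorname{prev}(\nu)$;
- its precision and that of its parent;
- if its precision is finite, $g_\nu-G(a)$ and $G(b)-G(a)$.

By condition 1 there are polynomially many states. The charge at a node depends only on its state. Admissibility is checked at the leaves, and all other conditions involve only a node and its children.

It remains to exhibit a certificate of charge at most $2w$. Call the requests satisfied by $F$ *sound*. We may assume that $F$ has increment zero on every step contained in no sound request.

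For $I=[a,b]$, let $\varepsilon(I)$ be the least $\varepsilon$ for which there is a step $[c,c+1]\subseteq I$ such that each of $[a,c]$ and $[c+1,b]$ is a point or lies in a sound request of tolerance at most $\varepsilon$. Put $\varepsilon(I)=\infty$ if there is no such $\varepsilon$. This quantity does not increase on passing to a subinterval, and it vanishes exactly on steps. If it is finite, follow the two requests inward from the values $F(a)$ and $F(b)$. This gives a template within $\varepsilon(I)$ of $F$.

If $I$ is not a step, we can split it so that neither part lies in a sound request of tolerance less than $\varepsilon(I)$. Indeed, let $[a,c]$ be the longest prefix that is a point or lies in such a request. By minimality of $\varepsilon(I)$, we have $c+1<b$, and $[c+1,b]$ lies in no such request. We split at $c+1$.

Build the tree in this way, with $G=F$ and $\varepsilon_\nu=\varepsilon(I_\nu)$. A node inherits the template of its parent if their precisions agree, and otherwise uses its own. Conditions 1 and 2 hold.

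A sound request passes the oscillation check because $|F-g_\nu|\le\delta$. It cannot contain $\operatorname{next}(\nu)$ or $\operatorname{prev}(\nu')$, because their parents have precision greater than $\delta$. So only unsound requests are charged, each at most twice. ∎

## 4 Best-fit tropical triangles

**Theorem 4.1.** *There are an absolute constant $C$ and a deterministic polynomial-time algorithm that, given $x_1,\dots,x_n\in\mathbb Q^e$, returns a tropical triangle of cost at most $C\cdot\mathrm{OPT}$.*

The algorithm makes a number of *guesses*. This means that it tries all entries of a list, and at the end returns the cheapest triangle found. We analyze the branch in which all guesses are right, and check that there are polynomially many branches. Throughout, $p,q,k$ denote $1,2,3$ in some order.

### 4.1 A normal form

**Lemma 4.2.** *It suffices to find a triangle of cost $O(n)$ under the following assumptions. The data are integer vectors $z_i$ with $\max_jz_{ij}=0$. There is an unknown integer matrix $V$ with*
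$$\max_jV_{kj}=0\ \text{ for all }k,\qquad \max_kV_{kj}=0\ \text{ for all }j, \tag{2}$$
*whose triangle has distances $r_i$ to the data satisfying $\sum_ir_i\le5n$.*

*Proof.* Let $B>0$ be an upper bound on $\mathrm{OPT}$. Multiply the data by $n/B$ and round down. Some triangle now has cost at most $2n$. Guess a data point at distance at most $2$ from it, and make this point the origin.

Translating the triangle so that it contains the origin adds at most $2n$ to the cost. Scale its vertices to satisfy (2) and round them down, which adds at most $n$. Finally scale each data point to have maximum $0$. A triangle of cost $O(n)$ for these data gives one of cost $O(B)$ for the original data.

We may assume that the original data are integers. We claim that any triangle of cost less than $1$ can be turned into one of cost $0$ in polynomial time. For each $(i,j)$ choose an index $\kappa$ attaining the maximum in coordinate $j$ of the projection of $x_i$. Consider the system
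$$u_{ik}+V_{kj}\le x_{ij}\ \text{ for all }k,\qquad u_{i\kappa}+V_{\kappa j}\ge x_{ij}.$$
These are difference constraints in $(u,-V)$. By (1), they become feasible if the lower bounds for each $x_i$ are relaxed by its distance to the triangle. A simple cycle in the constraint graph uses at most one lower bound for each $i$. Its length is therefore an integer greater than $-1$. So there is no negative cycle, and a shortest path computation solves the system.

In particular, $\mathrm{OPT}$ is zero or at least $1$. It is enough to try for $B$ all powers of two between a small absolute constant and twice the cost of a one-point triangle. ∎

From now on we fix such a matrix $V$ and put $d_i=-\min_jz_{ij}$. Let $L=\lceil\log_2(c_0n)\rceil$, where the constant $c_0$ is chosen at the end. None of the $O(n)$ bounds on weights below depends on $c_0$.

Since the errors $r_i$ are unknown, we consider each data point at every *level* $\delta\in\{1,2,4,\dots,2^L\}$. The *item* $(i,\delta)$ has weight $\delta$. It is *good* if $65r_i\le\delta$ and *bad* otherwise. The bad items have total weight at most $130\sum r_i=O(n)$. Our aim is to discard items of total weight $O(n)$ and to fit each surviving item within $O(\delta)$. We denote an item by a single letter, with data $z_i,d_i$ and level $\delta_i$.

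We use two kinds of guesses repeatedly.

*Budgets.* Take $O(L)$ nonnegative numbers with sum $O(n)$, and round each up to a multiple of $n/L$. The sum remains $O(n)$. The rounded sequence has only $2^{O(L)}=n^{O(1)}$ possible values, so it can be guessed. This is a standard device; see [CK]. In particular, we guess integers $m_\delta$ bounding the number of bad items of level $\delta$, with $\sum\delta m_\delta=O(n)$.

*Pivots.* Let $S$ be a set of items of level $\delta$. If $|S|\le2m_\delta$, discard $S$. Otherwise sort $S$ by decreasing $d_i$, guess a good item $a$ among the first $2m_\delta+1$, and discard the items before it. The *pivot* $a$ is good, and $d_a\ge d_i$ for all surviving $i\in S$.

A *round* chooses one pivot at each level, and discards weight $O(n)$. To enumerate its guesses we use the following theorem of Linial, Luby, Saks and Zuckerman [LLSZ]. In time polynomial in $nD/\eta$ one can construct a subset of $[n]^D$ that meets every product set of size at least $\eta n^D$.

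Map $[n]$ onto the $2m_\delta+1$ candidates by residues. Most candidates are good, so at least a quarter of $[n]$ maps to good items. Taking $D=L+1$ and $\eta=4^{-D}$ gives a list of $n^{O(1)}$ guesses for the round.

We will use a bounded number of rounds. We will also guess a bounded number of bits per level, which again gives $n^{O(1)}$ branches.

### 4.2 Sorting the data into cones

By (2), the coefficients of a data point are close to $0,-t,-d_i$ in some order, with $0\le t\le d_i$. We first determine the order.

**Lemma 4.3.** *After discarding weight $O(n)$, we can assign to each surviving item a cone $(p,q)$ such that every surviving good item $i$ satisfies*
$$\bigl\|z_i-\max(V_p,\;V_q-t_i,\;-d_i)\bigr\|_\infty\le\delta_i \tag{3}$$
*for some $t_i\in[0,d_i]$.*

*Proof.* Fix a level $\delta$ and put $\rho=\delta/65$. All estimates below concern good items.

Let $u_i$ be the coefficient vector of the projection of $z_i$. By (1) and (2), its smallest coordinate is $-d_i$ and its largest lies in $[-\rho,0]$. Raise a largest coordinate to $0$ and call the result $w_i$. Then $\|z_i-w_i\odot V\|_\infty\le\rho$.

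Put $D(a,i)=\max_j(z_{aj}-z_{ij})$. The projection formula and (1) give
$$\max(u_a-u_i)\le D(a,i)\le\max(u_a-u_i)+\rho,$$
and therefore
$$|D(a,i)-\max(w_a-w_i)|\le2\rho. \tag{4}$$
The *dual* vectors $w_i^\vee=-w_i-d_i$ also have maximum $0$ and minimum $-d_i$. They satisfy (4) with $D^\vee(a,i)=D(i,a)-d_a+d_i$ in place of $D$.

Choose a pivot $a$, and guess an order $w_{ap}\ge w_{aq}\ge w_{ak}$. If $D(a,i)\le2\rho$, then $w_{ip}\ge-4\rho$, and we label $i$ "largest at $p$". Otherwise, if $D^\vee(a,i)\le2\rho$, then $w_{ik}\le-d_i+4\rho$, and we label $i$ "smallest at $k$".

Every good item whose coordinates have the same order as those of $a$ receives a label. Indeed, since $d_i\le d_a$, we have $\max(w_a-w_i)=0$ if $w_{iq}\ge w_{aq}$, and $\max(w_a^\vee-w_i^\vee)=0$ otherwise. Repeat on the unlabeled items. After six rounds these are all bad, and we discard them.

Now consider the items labeled "smallest at $k$". Move each $w_i$ by at most $4\rho$ so that $w_{ik}=-d_i$ and $\max(w_{ip},w_{iq})=0$. The error in (4) is now at most $10\rho$. We need the sign of $\tau_i=w_{ip}-w_{iq}$. Write $[0,\tau]$ for the segment between $0$ and $\tau$. Whenever $d_a\ge d_i$,
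$$\max(w_a-w_i)=\operatorname{dist}(\tau_i,[0,\tau_a]).$$

Choose a pivot $a$, guess the sign of $\tau_a$, and give this sign to all items with $D(a,i)\le50\rho$. If it is wrong for $i$, then $|\tau_i|\le60\rho$, and we replace $\tau_i$ by $0$.

The other good items have $h_i=\operatorname{dist}(\tau_i,[0,\tau_a])>40\rho$. Choose a pivot $b$ among the items without a sign, and guess the sign of $\tau_b$. If $\tau_i$ has the same sign as $\tau_b$, then
$$\operatorname{dist}(\tau_i,[0,\tau_b])=(h_i-h_b)^+<h_i-40\rho.$$
If not, this distance is $|\tau_i|\ge h_i$. So the signs agree exactly when $D(b,i)<D(a,i)-20\rho$, which the algorithm can check.

The items labeled "largest at $p$" are treated in the same way, using the dual vectors. In the end each $w_i$ has moved by at most $64\rho$, and has coordinates $0,-t_i,-d_i$ in a known order $p,q,k$. By (2) we have $w_i\odot V=\max(V_p,V_q-t_i,-d_i)$, and (3) follows. ∎

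We fix the numbers $t_i$, which the algorithm does not know. We call $p$ the *top* of an item with cone $(p,q)$.

For a good item $i$, a coordinate $j$ has *top type* if $z_{ij}\le V_{pj}+\delta_i$. It has *middle type* if it does not have top type and $z_{ij}\le V_{qj}-t_i+\delta_i$. Every $j$ with $z_{ij}>-d_i+\delta_i$ has one of these types. Middle type implies $V_{pj}<0$.

For each cone and level, choose one more pivot $a$ and call it the *reference*. We give references infinite weight. Let $i$ be any other item with the same cone and the same level $\delta$, and put $\lambda_i=\min_j(z_{ij}-z_{aj})$. We call $i$ *floating* if $\lambda_i\ge-2\delta$ and *grounded* otherwise. References count as both floating and grounded. Define
$$T_a=\{j:z_{aj}\ge-d_a+2\delta\},\qquad T_i=\{j:z_{ij}\ge\max(z_{aj}+\lambda_i+5\delta,\;-d_i+2\delta)\}.$$
Thus $T_i$ consists of the coordinates explained by neither the reference nor the origin.

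**Lemma 4.4.** *Let $i$ be a good item that is not a reference. If $i$ is floating, all coordinates in $T_i$ have middle type. If $i$ is grounded, they all have top type.*

*Proof.* In the first case, $j\in T_i$ gives $z_{ij}\ge z_{aj}+3\delta\ge V_{pj}+2\delta$.

For the second case, (3) and $d_i\le d_a$ give $\lambda_i\ge-(t_i-t_a)^+-2\delta$. As $\lambda_i<-2\delta$, we get $t_i>t_a$ and $\lambda_i\ge t_a-t_i-2\delta$. A coordinate of middle type then satisfies
$$z_{ij}\le V_{qj}-t_i+\delta\le z_{aj}+t_a-t_i+2\delta\le z_{aj}+\lambda_i+4\delta,$$
so it is not in $T_i$. ∎

### 4.3 Profiles

Fix a cone $(p,q)$. We give each coordinate $j$ a *position*
$$s_j=\max\Bigl(0,\ \max_a(-z_{aj}-\delta_a)\Bigr),$$
where $a$ runs over the references of this cone at all levels. For every such reference $a$, and every floating item $i$ of this cone,
$$V_{pj}\le-s_j,\qquad z_{aj}\ge-s_j-\delta_a,\qquad z_{ij}\ge-s_j-3\delta_i. \tag{5}$$

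The *profile* of a vector $z$ is the function
$$\Phi z(s)=\max_j\bigl(z_j-(s-s_j)^+\bigr),\qquad s\ge0.$$
The map $\Phi$ commutes with maxima and with adding constants, and $\Phi z(s_j)\ge z_j$. If $z$ is an integer vector with maximum $0$, then $\Phi z(0)=0$. Moreover $\Phi z$ then has slopes $0$ and $-1$, has integer breakpoints, and tends to $-\infty$.

Put $F=\Phi V_q$ and $f_i=\Phi z_i$. By (5),
$$\Phi V_p(s)\le-s\le F(s). \tag{6}$$
We guess $s^*=\max\{s_j:V_{qj}=0\}$, which has at most $e$ possible values. Then $F=0$ on $[0,s^*]$.

The algorithm knows the functions $f_i$ but not $F$. We now find intervals on which $f_i$ determines $F$ up to a constant. For a good floating item $i$ of cone $(p,q)$, (3) and (6) give
$$F(s)-t_i-\delta_i\le f_i(s)\le\max(-s,\;F(s)-t_i,\;-d_i)+\delta_i. \tag{7}$$
Define
$$Q_i=\{s:f_i(s)\ge\max(-s,-d_i)+2\delta_i\},\qquad K_i=\{s:F(s)-t_i\ge\max(-s,-d_i)-4\delta_i\}.$$
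The set $Q_i$ can be computed for every floating item, and $Q_i\subseteq K_i$ for good ones by (7). The function $F(s)-\max(-s,-d_i)$ is nondecreasing up to $d_i$ and nonincreasing afterwards. Hence $K_i$ is empty or is an interval containing $d_i$.

References need more care, because Lemma 4.4 does not give the types of their coordinates. Let $a$ be a reference of cone $(p,q)$. A grounded item $b$ with top $p$, of any level, *blocks* a coordinate $j\in T_a$ if
$$z_{bj}+\delta_b<z_{aj}-\delta_a.$$

**Lemma 4.5.** *After discarding further weight $O(n)$, the following holds for every reference $a$ of every cone. If a surviving item blocks $j\in T_a$, then $s_j\in K_a$.*

*Proof.* If $j\in T_a$ and $s_j\ge d_a$, then $s_j\in Q_a\subseteq K_a$.

If a good item $b$ blocks $j$, then $V_{pj}\le z_{bj}+\delta_b<z_{aj}-\delta_a$. So $j$ has middle type for $a$, and by (5),
$$F(s_j)-t_a\ge z_{aj}-\delta_a\ge\max(-s_j,-d_a)-2\delta_a.$$
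Again $s_j\in K_a$.

Process the references one at a time. For the reference $a$, list the surviving items that block some coordinate, in increasing order of the smallest position they block. Let $w_a$ be the weight of the longest initial segment consisting of bad items. Guess $w_a$ rounded up to a multiple of $n/L$, and discard the longest initial segment within this budget.

The bad segments for different references are disjoint, so $\sum_aw_a=O(n)$. There are $O(L)$ references, so this is a guess of budgets as in Section 4.1.

If some listed item survives, then the list contained a good item. Let $c\in K_a$ be the smallest position blocked by the first good item. Every position blocked by a survivor is at least $c$. If it is less than $d_a$, it lies in $[c,d_a]\subseteq K_a$. ∎

We now define two kinds of requests for the cone $(p,q)$.

*Middle requests.* An *anchor* of a reference $a$ of cone $(p,q)$ is a coordinate $j$ with
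$$V_{qj}=0\qquad\text{and}\qquad z_{aj}\le-t_a+3\delta_a.$$
We guess which references have an anchor.

For each floating item $i$ of cone $(p,q)$, start with the set $Q_i$. If $i$ is a reference, add the positions of the coordinates of $T_i$ blocked by surviving items, and add $s^*$ if $i$ has an anchor. If the resulting set is nonempty, let $J_i$ be the smallest interval containing it and $d_i$. The item then requests $f_i$ on $J_i$.

*Top requests.* Let $b$ be a grounded item with top $q$. Put $\mu_b=\min\{z_{bj}:s_j>0\}$, where $\min\emptyset=\infty$. Call $b$ *full* if $F(s_j)\ge z_{bj}-\delta_b$ for all $j\in T_b$. We guess which references are full. All other grounded items are treated as full, which is correct for good ones by Lemma 4.4.

Let $\sigma_b\ge0$ be the least number such that $f_b(\sigma_b)\le\mu_b+2\delta_b$ and, if $b$ is full, $\sigma_b\ge s_j$ for all $j\in T_b$. The item requests $f_b$ on $[0,\sigma_b]$.

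**Lemma 4.6.** *The requests of good items satisfy*
$$-\delta_i\le f_i-F+t_i\le5\delta_i\ \text{ on }J_i,\qquad -\delta_b\le f_b-F\le3\delta_b\ \text{ on }[0,\sigma_b].$$

*Proof.* By (7), the first statement follows from $J_i\subseteq K_i$. In view of Lemma 4.5, we only need to check that $s^*\in K_i$ when $i$ has an anchor $j$. By (5),
$$s^*\ge s_j\ge-z_{ij}-\delta_i\ge t_i-4\delta_i.$$
Together with $F(s^*)=0$ and $t_i\le d_i$, this gives $s^*\in K_i$.

For the second statement write $\delta=\delta_b$. The lower bound follows from $z_b\ge V_q-\delta$. We claim that
$$f_b\le\max(F+\delta,\ \mu_b+2\delta). \tag{8}$$
Apply $\Phi$ to (3), and note that $-d_b\le\mu_b$. If $b$ has cone $(q,p)$, the claim follows from (6). Suppose that $b$ has cone $(q,k)$. Every $j$ with $s_j>0$ has $V_{pj}<0$, so $V_{qj}=0$ or $V_{kj}=0$. Hence $z_{bj}\ge-t_b-\delta$ for all such $j$. It follows that $\Phi(V_k-t_b)\le-t_b\le\mu_b+\delta$, which proves (8).

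Let $0<s<\sigma_b$. If $f_b(s)>\mu_b+2\delta$, then $f_b(s)\le F(s)+\delta$ by (8). Otherwise $b$ is full and $s<s_j$ for some $j\in T_b$. Then
$$F(s)\ge F(s_j)\ge z_{bj}-\delta\ge\mu_b-\delta,$$
so $f_b(s)\le F(s)+3\delta$. At $0$ both functions vanish, and the bound at $\sigma_b$ follows by continuity. ∎

Restrict all these functions to the finite set of integers consisting of $0$, the $s_j$, the $d_i$, and the endpoints of the requests. For consecutive points, let $\ell_h$ be zero if both are at most $s^*$, and their distance otherwise. Then $F$ is admissible.

Give each request of an item $i$ the tolerance $8\delta_i$ and the weight of $i$. By Lemma 4.6, $F$ satisfies all requests of good items. We apply Lemma 3.3, with $\Delta=O(2^L)$, to obtain an admissible function $G$. We then discard every item that has a request with $\operatorname{osc}(G-f_i)>176\delta_i$. Over the six cones this discards weight $O(n)$.

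For a surviving item with a middle request, put
$$t_i'=G(d_i)-f_i(d_i).$$
Let $\varphi=G-F$. For surviving good items, Lemma 4.6 gives
$$|\varphi-t_i'+t_i|\le181\delta_i\ \text{ on }J_i,\qquad|\varphi|\le179\delta_b\ \text{ on }[0,\sigma_b]. \tag{9}$$

Write $J_i=[\alpha,\beta]$. Since $Q_i\subseteq J_i$ and $\alpha\le d_i\le\beta$, continuity gives $f_i(\alpha)\le-\alpha+2\delta_i$ and $f_i(\beta)\le-d_i+2\delta_i$. For $\alpha=0$, the first inequality holds because $f_i(0)=0$. As $G(s)+s$ is nondecreasing and $G$ is nonincreasing,
$$G(s)-t_i'\le\max(-s,-d_i)+178\delta_i\qquad\text{for }s\notin(\alpha,\beta). \tag{10}$$
Taking $s=0$ shows that $t_i'\ge-178\delta_i$.

### 4.4 Deforming the triangle

To each surviving item $i$ of cone $(p,q)$ we attach the test $(z_i,u_i,T_i,200\delta_i)$, with the weight of $i$. Here $u_{ip}=0$ if $i$ is grounded, and $u_{iq}=-t_i'$ if $i$ has a middle request. All other entries of $u_i$ are $-\infty$.

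The numbers $t_i'$ may be far from the numbers $t_i$, so $V$ need not pass these tests. The next lemma is the central step of the proof.

**Lemma 4.7.** *Some matrix passes the origin test and the tests of all surviving good items.*

*Proof.* We use superscripts to indicate the cone. Define
$$W_{qj}=V_{qj}+\varphi^{pq}(s_j^{pq})+\varphi^{kq}(s_j^{kq}).$$
If $V_{qj}=0$, both corrections vanish by the definition of $s^*$. If $V_{pj}=0$, then $s^{pq}_j=0$ by (5), so the first correction vanishes. The same holds for $k$ and the second correction. Together with (2) and $V_{qj}\le F(s_j)$, this gives:

- (a) If $V_{qj}=0$, then $W_{qj}=0$.
- (b) If $V_{pj}<0$, then $W_{qj}=V_{qj}+\varphi^{pq}(s^{pq}_j)$.
- (c) In all cases $W_{qj}\le G^{pq}(s_j^{pq})\le0$.
- (d) If $W_{qj}\ne V_{qj}$, the other two indices can be named so that $s^{pq}_j>0$, $V_{pj}<0$ and $V_{kj}=0$.

By (a) and (c), $W$ passes the origin test.

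*Upper bounds.* Let $i$ be a good item of cone $(p,q)$ with a middle request. If $s_j\in(\alpha,\beta)$, then $V_{pj}<0$. So (b) and (9) give
$$W_{qj}-t_i'\le V_{qj}-t_i+181\delta_i\le z_{ij}+182\delta_i.$$
Otherwise (c), (10) and (5) give $W_{qj}-t_i'\le z_{ij}+181\delta_i$.

Let $b$ be a good grounded item with top $q$, so that $V_q\le z_b+\delta_b$. If $W_{qj}\ne V_{qj}$, work in the cone $(p,q)$ given by (d). If $s_j\le\sigma_b$, then (b) and (9) give $W_{qj}\le z_{bj}+180\delta_b$. Otherwise
$$W_{qj}\le G(\sigma_b)\le f_b(\sigma_b)+176\delta_b\le\mu_b+178\delta_b\le z_{bj}+178\delta_b.$$
Thus $W$ satisfies all upper bounds.

*Raising entries.* Let $a$ be a reference of cone $(p,q)$. Suppose that $j\in T_a$ has middle type, that $V_{qj}<0$, and that no surviving item blocks $j$. We then raise the entry $W_{pj}$ to $v=z_{aj}-\delta_a$ if it is smaller. Let $W'\ge W$ be the result of doing this for all such $a$ and $j$.

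Here $V_{pj}$ and $V_{qj}$ are negative, so $V_{kj}=0$. Middle type then gives $v\le V_{qj}<V_{kj}=0$. In particular $W'$ still passes the origin test. A grounded item $b$ with top $p$ does not block $j$, so $v\le z_{bj}+\delta_b$. A good item $i$ with a middle request and cone $(p',p)$ has $p'\in\{q,k\}$, so
$$v-t_i'\le V_{p'j}+178\delta_i\le z_{ij}+179\delta_i.$$
Hence $W'$ also satisfies all upper bounds.

*Lower bounds.* Let $i$ be a surviving good item of level $\delta$, and let $j\in T_i$. There are three cases.

First, suppose that $i$ is a reference of cone $(p,q)$ and that $j$ is an anchor. Then $s^*\in J_i$ and $\varphi(s^*)=0$, so $t_i'\le t_i+181\delta$ by (9). By (a), $W_{qj}-t_i'\ge z_{ij}-184\delta$.

Second, suppose that $j$ has middle type. Then $i$ is floating, say with cone $(p,q)$. If $s_j\in J_i$, then (b) and (9) give $W_{qj}-t_i'\ge z_{ij}-182\delta$.

This always applies when $i$ is not a reference. Indeed, if $a$ is its reference, then $z_{ij}\ge z_{aj}+3\delta\ge-s_j+2\delta$ and $z_{ij}\ge-d_i+2\delta$, so $s_j\in Q_i$. It also applies when $i$ is a reference and a surviving item blocks $j$.

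In the remaining situation, $i$ is a reference and $j$ is not blocked. If $V_{qj}=0$, then $j$ is an anchor. If $V_{qj}<0$, then $W'_{pj}\ge z_{ij}-\delta$ by construction.

Third, suppose that $j$ has top type. Then $i$ is grounded, say with top $q$. There is nothing to prove if $W_{qj}=V_{qj}$. Otherwise work in the cone $(p,q)$ given by (d). If $s_j\le\sigma_i$, then (b) and (9) give $W_{qj}\ge z_{ij}-180\delta$.

If $s_j>\sigma_i$, then $i$ is a reference that is not full. So some $j'\in T_i$ has $F(s_{j'})<z_{ij'}-\delta$, which forces $s_{j'}>0$. Both $V_{qj'}$ and $V_{pj'}$ are at most $F(s_{j'})$, and $z_{ij'}\ge-d_i+2\delta$. By (3), the cone of $i$ must therefore be $(q,k)$, and $z_{ij'}\le-t_i+\delta$. Consequently
$$z_{ij}\le f_i(s_j)\le\mu_i+2\delta\le z_{ij'}+2\delta\le-t_i+3\delta.$$
Since $V_{kj}=0$ by (d), the coordinate $j$ is an anchor of $i$, and the first case applies. ∎

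We can now assemble the procedure.

**Algorithm 4.8** (Constant-factor approximation of the second order tropical PCA). For every choice of the guesses, do the following.

1. Put the data in the normal form of Lemma 4.2 and create the items.
2. Assign cones by Lemma 4.3 and choose the references.
3. Discard blocking items as in Lemma 4.5.
4. For each of the six cones, form the requests and compute $G$ by Lemma 3.3.
5. Form the tests and compute a matrix $V'$ by Lemma 3.2.

Undo the normalization and return the cheapest triangle found. If its cost on the integer input is less than $1$, first reduce the cost to $0$ as in Lemma 4.2.

*Proof of Theorem 4.1.* There are polynomially many branches, and each takes polynomial time. Consider the branch in which all guesses are right. By Lemmas 4.7 and 3.2, $V'$ fails tests of weight $O(n)$, and we discard the corresponding items. It passes the origin test and the tests of all references.

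The total discarded weight is at most $c_1n$, where $c_1$ is independent of $c_0$. We choose $c_0>c_1$, so that no item of level $2^L$ is discarded.

Let $i$ be a surviving item of level $\delta$, with reference $a$. Put $\lambda_i=0$ if $i=a$. The triangle $\operatorname{tconv}(V')$ contains the origin, and hence also the points
$$y_a=\max(u_a\odot V',\,-d_a),\qquad y=\max(u_i\odot V',\ y_a+\lambda_i,\ -d_i).$$
The test of $a$ and the definition of $T_a$ give $\|y_a-z_a\|_\infty\le200\delta$. The test of $i$ and the definitions of $\lambda_i$ and $T_i$ then give
$$z_i-205\delta\le y\le z_i+200\delta.$$
So $z_i$ is within tropical distance $405\delta$ of the triangle.

The lowest surviving level of a data point equals $1$ plus the sum of all lower levels, and the items at those levels were discarded. The cost is therefore at most $405(1+c_1)n$. Lemma 4.2 completes the proof. ∎

**Remark 4.9.** The theorem also holds for the sum of squared distances. In Lemma 4.2, scale by a rational approximation of $\sqrt{n/B}$, so that $\sum r_i^2=O(n)$. Then give an item of level $\delta$ the weight $\delta^2$, and sum squares in the last step.

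**Remark 4.10.** The theorem holds for tropical segments as well, with a shorter proof. In the normal form with two vertices, $\|z_i-\max(V_p,-d_i)\|_\infty\le r_i$ for some $p\in\{1,2\}$. Guess coordinates $j_1$ and $j_2$ minimizing $V_1-V_2$ and $V_2-V_1$.

If $p=1$, then $z_{ij_1}\le-d_i+2r_i$ and $z_{ij_2}\ge-r_i$, and symmetrically for $p=2$. Comparing these two entries thus identifies $p$ unless $d_i\le3r_i$. In that case either choice has error at most $3r_i$. Now apply the two-vertex version of Lemma 3.2 to the tests $(z_i,u_i,[e],\delta)$ of weight $\delta$, where $u_i$ has entries $0$ and $-d_i$ in the order found.

## 5 Hardness for phylogenetic trees

**Theorem 5.1.** *There is an $\eta>0$ such that approximating Problem 2.1 within a factor $1+\eta$ is NP-hard. This holds even for equidistant trees with leaf distances in $\{1,\dots,7\}$, whether or not the vertices of the triangle are required to be ultrametrics.*

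*Proof.* Minimum vertex cover is APX-hard on cubic graphs [AK]. After removing components equal to $K_4$, a cubic graph can be properly $3$-colored in polynomial time [L]. By taking three copies with the colors permuted cyclically, we may assume that the color classes have equal size. Let the graph have $n$ nodes and vertex cover number $\tau$. Then $\tau\ge n/2$.

We use two coordinates $k,k'$ for each color $k$, and one coordinate for each edge. A node $v$ of color $k$ gives a data point $x_v$ with the following entries:

- $0$ at $k$, and $-1$ at $k'$;
- $-2$ at the edges containing $v$;
- $-1$ at the other edges that have an endpoint of color $k$;
- $-6$ elsewhere.

We also include $n$ copies of the origin. We claim that $\mathrm{OPT}=n+\tau$.

Given a vertex cover $S$, assign each edge to one of its endpoints in $S$. Let $V_k$ be $0$ at $k$, at $k'$, and at the edges assigned to a node of color $k$. Let it be $-1$ at the other edges with an endpoint of color $k$, and $-6$ elsewhere. The triangle contains the origin. For $v$ of color $k$, the distance $d_{\rm tr}(x_v,V_k)$ is at most $2$, and it is $1$ if $v\notin S$. So the cost is at most $n+|S|$.

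Conversely, given a triangle of cost $c$, we find a vertex cover of size at most $c-n$. Translate the triangle so that its closest point to the origin becomes the origin. This does not increase the cost, because half of the data points are at the origin. Scale the vertices to satisfy (2).

Let $r_v$ be the distance of $x_v$ to the triangle. If $r_v\ge6$ on a whole color class, then $c\ge2n$, and we take all nodes. Assume that this is not the case.

For $v$ of color $k$, choose a vertex $U$ of the triangle attaining the maximum in coordinate $k$ of the projection of $x_v$. By (1),
$$U_j\le U_j-U_k\le x_{vj}+r_v\qquad\text{for all }j. \tag{11}$$
If $r_v<6$, then $U_l<U_k$ for both other colors $l$. So nodes of different colors with $r_v<6$ choose different vertices. As there are only three vertices, all such nodes of color $k$ choose the same one, which we call $V_k$. By (11), $V_k$ is negative wherever the points of color $k$ have the entry $-6$.

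Now (2) forces $V_k$ to vanish at $k'$, so every $r_v$ is at least $1$. At an edge, (2) forces $V_k$ to vanish for the color $k$ of one of its endpoints $v$, and then $r_v\ge2$. Hence $S=\{v:r_v\ge2\}$ is a vertex cover and $c\ge n+|S|$. This proves the claim.

A triangle of cost at most $(1+\eta)(n+\tau)$ thus gives a vertex cover of size at most $(1+3\eta)\tau$.

To obtain trees, take two leaves for each coordinate $j$. Represent a vector $x$ by putting these two leaves at distance $7+x_j$, and all other pairs of leaves at distance $7$. This is an ultrametric whenever $-6\le x\le0$, which holds for the data and for the vertices constructed from a cover. In the tropical projective torus the representation only appends zero coordinates, and both directions of the argument are unchanged. ∎

Together, Theorems 4.1 and 5.1 show that Problem 2.1 is APX-complete.

## 6 Discussion

Unless P = NP, the second order tropical PCA cannot be computed in polynomial time, even to arbitrary relative accuracy. It can nevertheless be approximated within a constant factor in every dimension. Independence of the dimension matters in phylogenetics, where the dimension grows quadratically with the number of leaves.

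We have not optimized the constant or the exponent of the running time. Both are far too large for Algorithm 4.8 to replace the heuristics of [YZZ, PYZ] in practice. Finding a fast algorithm with a small factor is a natural next problem.

Our proof uses the number three in an essential way. Once a data point is placed at the origin, the largest and smallest coefficients of every other point are known, and a single coefficient remains. With four vertices two coefficients remain, and our profiles no longer control them. Some such limit must exist, since [S2] excludes any approximation factor for seven vertices.

Finally, the vertices in Problem 2.1 range over the whole tropical projective torus, as in [YZZ]. The variant in [PYZ] requires them to be ultrametrics. Theorem 5.1 applies to that variant, but we do not know whether Theorem 4.1 does.
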